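# Optimal long-run control of endemic infections on networks: regional threshold policies in a stochastic SIS patch model

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner controls transmission in finitely many regions linked by travel. Prevalence follows an SIS diffusion with independent regional noises, intervention costs are concave, and the criterion is the long-run average cost. We assume that imported infections can reach every region, that full intervention brings each local reproduction number below one by a margin depending on the noise, and that the infection cost is smooth, convex and sufficiently steep. These conditions are explicit and do not involve the number of regions.

Under them we prove that the optimal feedback is unique up to null sets and is of threshold type. Each region intervenes fully exactly when its own prevalence exceeds a $C^1$ function of the other prevalences. This policy is optimal among all admissible controls. For linear infection costs on a strongly connected network, each threshold is strictly increasing in every other region's prevalence, so fixed regional thresholds are not optimal. The proof rests on a hidden convexity of the relative value function.

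## 1 Introduction

Restrictions against an endemic infection are usually imposed region by region, once local prevalence passes a trigger level. Travel couples these decisions, so it is not clear that a planner responsible for all regions should use rules of this form.

Buckland, Christensen, Le Borne and Pokalyuk [3] studied the question for one closed population. They observed that concave intervention costs lead to bang–bang controls. Their verification theorem for a single threshold is conditional on a suitable solution of the Hamilton–Jacobi–Bellman (HJB) equation, and it is stated within a class of persistent feedback controls. The argument reduces the HJB equation to a scalar first-order ODE, which is not possible with two or more regions.

Here we prove a threshold theorem on arbitrary finite directed networks, including existence of the HJB solution. As in [3], intervention must be strong enough and infection costly enough.

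**Modeling framework.** Each region follows the stochastic SIS equation of Gray et al. [8], with control and costs as in [3]. Regions are coupled by movement, as in the patch model of [1]. Stochastic SIS networks of this kind were studied numerically in [11]. We also include imported infections. Section 4.2 shows that without them an optimal positive threshold need not exist, even for one region.

Stochastic control of a single population is treated in [5, 7, 18]. For several regions, Rowthorn, Laxminarayan and Gilligan [14] study treatment in two deterministic SIS populations. Ma, Liu and Olshevsky [12] optimize constant lockdowns under a spectral constraint. Moschen and Aronna [13] prove that vaccination is bang–bang in time in a deterministic model. To our knowledge, exact optimality of prevalence thresholds has not been proved for coupled SIS diffusions.

**Main contributions.** The following hold under Assumptions (A1)–(A4) of Section 3.

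1. **Optimality and uniqueness of regional thresholds.** A threshold policy with $C^1$ switching surfaces is optimal among all admissible controls. It is the only optimal feedback, up to null sets (Theorem 3.3).

2. **Hidden convexity.** The HJB equation has a bounded classical solution. After subtraction of a logarithmic term, this solution is jointly convex in explicit coordinates (Proposition 3.1).

3. **Interaction between regions.** For linear infection costs, the threshold of a region increases strictly with the prevalence in every region joined to it by a directed path (Theorem 4.1).

Several ingredients have precedents. Absorbing a linear control cost into a total derivative goes back to most rapid approach paths [17], and Sheffield [16] uses such accounting for low-prevalence epidemics. Convexity of positive linear systems in logarithmic coordinates appears in [15]. Our condition on the coordinates is related to the classical criterion for convexity of means [9, §3.16]. We also use splitting as in [2], a strong maximum principle for second derivatives as in [4], and the lattice argument of Topkis [19].

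The main obstacle is that saturation of infections destroys logarithmic convexity, while state-dependent noise rarely preserves convexity in several dimensions [10]. We overcome this by propagating convexity in one coordinate system together with concavity in a second. Each property controls the error that the noise creates in the other.

**Interpretation for biology and policy.** Within this model, a rise in local prevalence alone is never a reason to lift local measures. With linear costs, a rise elsewhere raises the local trigger level. Intuitively, one local infection matters less when many are about to arrive.

Our conditions are sufficient, and we do not claim that they are sharp. Correlated noises and direct cross-infection between regions are not covered.

**Organization.** Section 2 sets up the problem. Section 3 derives the main theorem from Proposition 3.1, and Section 4 draws consequences. Section 5 proves the proposition, using calculations given in the appendices.

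*Notation.* Put $\mathcal O=(0,1)^n$ and $\bar x=1-x$. Subscripts on functions of $n$ variables such as $u,U,\phi$ denote partial derivatives. We write $\operatorname{osc}u=\sup u-\inf u$. Matrix inequalities are meant as quadratic forms, and $C$ denotes a constant that may change between lines.

## 2 The SIS patch model as a stochastic control problem

The prevalences $I=(I^1,\dots,I^n)$ satisfy

$$
dI^i_t=\Big[\beta_i(1-\zeta^i_t)I^i_t(1-I^i_t)-\gamma_iI^i_t+\varepsilon_i(1-I^i_t)+\sum_j m_{ij}(I^j_t-I^i_t)\Big]dt+\sigma_iI^i_t(1-I^i_t)\,dW^i_t. \tag{1}
$$

The $W^i$ are independent Brownian motions and $\beta_i,\gamma_i,\sigma_i>0$. The importation rates $\varepsilon_i$ and movement rates $m_{ij}$ are nonnegative, with $m_{ii}=0$. We put $m_i=\sum_jm_{ij}$ and draw an edge $j\to i$ when $m_{ij}>0$.

**Admissible controls.** Fix maximal intensities $\hat\zeta_i\in(0,1]$. An admissible control is any process with values in $Z=\prod_i[0,\hat\zeta_i]$ that is progressively measurable for a filtration in which $W$ is a Brownian motion. A feedback is a Borel map $\mathcal O\to Z$.

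**Costs and performance criterion.** For $c_1\in C^\infty(\overline{\mathcal O})$ and intervention costs $c_{2,i}$, set

$$
c(x,\zeta)=c_1(x)+\sum_i\bar x_i\,c_{2,i}(\zeta_i),\qquad 
\mathcal J_T(x,\zeta)=\mathbb E_x\int_0^Tc(I_t,\zeta_t)\,dt .
$$

Population sizes can be absorbed into these functions. The planner minimizes $\mathcal J(x,\zeta)=\limsup_{T\to\infty}\mathcal J_T(x,\zeta)/T$.

## 3 Threshold structure and verification

Define

$$
b_i=\beta_i(1-\hat\zeta_i),\qquad \kappa_i=c_{2,i}(\hat\zeta_i),\qquad \theta_i=\frac{\kappa_i}{\beta_i\hat\zeta_i}.
$$

Note that $\kappa_i+\theta_ib_i=\theta_i\beta_i$. Except in Section 4.2, we assume that there are constants $K,N\ge2$ such that the following hold for every $i$.

**(A1)** The function $c_{2,i}$ is increasing and concave, with $c_{2,i}(0)=0<\kappa_i$.

**(A2)** Region $i$ can be reached by a directed path, possibly of length zero, from a region $j$ with $\varepsilon_j>0$.

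**(A3)** Full intervention is strong enough relative to the noise:
$$b_i+(K+1)\sigma_i^2\le(1-1/N)\gamma_i,\qquad 2N\sigma_i^2\le\gamma_i .$$

**(A4)** On $\mathcal O$, the infection cost satisfies
$$\partial_ic_1\ge\theta_i\big(\beta_i+N(2\gamma_i+\varepsilon_i+m_i)\big),\qquad 0\le\nabla^2c_1\le K\operatorname{diag}\Big(\frac{\partial_jc_1-\kappa_j}{x_j}\Big).$$

For example, take $\gamma_i=1$, $\beta_i=3$, $b_i=1/2$, $\sigma_i^2\le0.05$, $\varepsilon_i+m_i\le0.2$ and $c_1=\sum_i\alpha_ix_i$. Then (A3) and (A4) hold with $K=2$ and $N=3$ whenever $\alpha_i\ge4\kappa_i$, for a network of any size.

The following basic facts are proved in Appendix B.

**Lemma 3.0.** For each admissible control and each $x\in\overline{\mathcal O}$, equation (1) has a unique solution in $\overline{\mathcal O}$, and $I_t\in\mathcal O$ for all $t>0$. Each feedback gives a unique strong solution from each $x\in\mathcal O$. If $B\subset\mathcal O$ has positive Lebesgue measure, there is $c_B>0$ such that $\mathbb P_x(I_t\in B)\ge c_B$ for all $t\ge2$, all $x\in\overline{\mathcal O}$ and all admissible controls.

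### 3.1 The Hamilton–Jacobi–Bellman equation

Under full intervention in all regions, the generator and running cost are

$$
Lu=\sum_i\Big(\tfrac12s_i^2u_{ii}+f_iu_i\Big),\qquad \ell=c_1+\sum_i\kappa_i\bar x_i,
$$

where
$$s_i=\sigma_ix_i\bar x_i,\qquad f_i=b_ix_i\bar x_i-\gamma_ix_i+\varepsilon_i\bar x_i+\sum_jm_{ij}(x_j-x_i).$$

Let $\mathcal A^\zeta$ be the generator for a fixed $\zeta\in Z$. By (A1), $c_{2,i}(\zeta_i)\ge\theta_i\beta_i\zeta_i$, with equality at both endpoints. Hence the equation $\min_\zeta\{\mathcal A^\zeta\phi+c(\cdot,\zeta)\}=\eta$ reads

$$
L\phi+\ell+\sum_i\beta_i\hat\zeta_i\,\bar x_i\min\{0,\psi_i-\theta_i\}=\eta,\qquad \psi_i:=x_i\phi_i. \tag{2}
$$

Full intervention in region $i$ attains the minimum exactly where $\psi_i\ge\theta_i$.

### 3.2 Convexity of the HJB solution

Given a smooth function $e$ on $(0,1]$ without zeros, choose $g>0$ and $z$ with
$$g'/g=e/x,\qquad z'=1/g.$$
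The change of variables $z_i=z(x_i)$ maps $\mathcal O$ onto a box. If $\tilde u$ denotes $u$ in the new variables and $\delta_i=g(x_i)v_i$, then

$$
\nabla^2\tilde u[v,v]=H_eu[\delta,\delta],\qquad H_eu:=\nabla^2u+\operatorname{diag}\Big(\frac{e(x_i)}{x_i}u_i\Big).
$$

We use two choices of $e$, with corresponding coordinates $z^-$ and $z^+$:

$$
e_-(x)=1+\frac{Nx}{\lambda(x)},\quad\text{where }\lambda(x)=\bar x+Nx,\qquad\qquad e_+(x)=-K(1+x).
$$

Both functions $x/|e_\pm(x)|$ are concave. For $e_-$, this is because $x/e_-(x)$ is an affine function minus $N(2N-1)^{-2}(1+(2N-1)x)^{-1}$.

Put $\Lambda(x)=\sum_i\theta_i\log x_i$ and define

$$
\begin{aligned}
S^-u&:=H_{e_-}(u-\Lambda)=\nabla^2u+\operatorname{diag}\Big(\frac{e_-(x_i)}{x_i}(u_i-N\theta_i)+\frac{N(2N-1)\theta_i}{\lambda(x_i)}\Big),\\
S^+u&:=-H_{e_+}u=-\nabla^2u+\operatorname{diag}\Big(\frac{K(1+x_i)}{x_i}u_i\Big).
\end{aligned}\tag{3}
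$$

Thus $S^-u\ge0$ says that $u-\Lambda$ is convex in $z^-$, and $S^+u\ge0$ says that $u$ is concave in $z^+$.

**Proposition 3.1 (Hidden convexity).** Equation (2) has a solution $(\phi,\eta)$, with $\phi\in C^2(\mathcal O)$ bounded, such that:

- (a) $\phi_i\ge N\theta_i$ for all $i$, and $S^\pm\phi\ge0$.
- (b) The diagonal entries of $S^-\phi$ are strictly positive.
- (c) If $c_1$ is linear, then $\phi_{ij}\le0$ for all $i,j$. The inequality is strict throughout $\mathcal O$ if there is a directed path from $i$ to $j$.

The proof occupies Section 5.

### 3.3 Convexity implies a single threshold

Write $x_{-i}=(x_j)_{j\ne i}$.

**Lemma 3.2 (Single crossing).** There are $C^1$ functions
$$x_i^*:(0,1)^{n-1}\to\big[e^{-\operatorname{osc}\phi/\theta_i},\,1/N\big]$$
such that $\psi_i(x)-\theta_i$ has the sign of $x_i-x_i^*(x_{-i})$. On the graph of $x_i^*$ we have $\partial_i\psi_i>0$.

*Proof.* Fix $x_{-i}$. The function $\psi_i-\theta_i=x_i\partial_i(\phi-\Lambda)$ has the sign of $\partial(\phi-\Lambda)/\partial z_i^-$. By Proposition 3.1(b), this derivative is strictly increasing in $x_i$. By (a), it is positive for $x_i>1/N$.

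If it is nonnegative at $x_i=y$, then $\phi_i\ge\theta_i/x_i$ on $[y,1)$, and so $\theta_i\log(1/y)\le\operatorname{osc}\phi$. There is therefore exactly one zero, and it lies in the stated interval. At that zero, $\partial_i\psi_i=x_i(S^-\phi)_{ii}>0$, so the implicit function theorem applies. ∎

### 3.4 Optimality of the threshold policy

**Theorem 3.3 (Regional thresholds are optimal).** Assume (A1)–(A4) and set
$$\zeta_i^\star(x)=\hat\zeta_i\,\mathbf 1_{\{x_i\ge x_i^*(x_{-i})\}}.$$
For every $x\in\mathcal O$:

1. The feedback $\zeta^\star$ is optimal among all admissible controls, and
$$\inf_\zeta\mathcal J(x,\zeta)=\eta=\lim_{T\to\infty}\mathcal J_T(x,\zeta^\star)/T.$$
2. For every horizon $T$, we have $\mathcal J_T(x,\zeta^\star)\le\inf_\zeta\mathcal J_T(x,\zeta)+2\operatorname{osc}\phi$.
3. Every feedback $\zeta$ with $\mathcal J(x,\zeta)=\eta$ equals $\zeta^\star$ almost everywhere.

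*Proof.* Let $G(x,\zeta)=\mathcal A^\zeta\phi(x)+c(x,\zeta)-\eta$. By (2), (A1) and Lemma 3.2,

$$
G(x,\zeta)\ge\sum_i\beta_i\bar x_i\,|\psi_i(x)-\theta_i|\,|\zeta_i-\zeta^\star_i(x)|,\qquad G(x,\zeta^\star(x))=0. \tag{4}
$$

Apply Itô's formula up to the exit times of compact sets exhausting $\mathcal O$. These times tend to infinity by Lemma 3.0. Since $\phi$ and $c$ are bounded and $G\ge0$, we obtain

$$
\mathcal J_T(x,\zeta)=\eta T+\phi(x)-\mathbb E_x\phi(I_T)+\mathbb E_x\int_0^TG(I_t,\zeta_t)\,dt .
$$

This proves the first two statements.

Suppose a feedback $\zeta$ differs from $\zeta^\star$ on a set of positive measure. The switching surfaces are null sets. By (4), there are $a>0$ and a set $B$ of positive measure on which $G(y,\zeta(y))\ge a$. Lemma 3.0 then gives $\mathcal J(x,\zeta)\ge\eta+ac_B>\eta$. ∎

## 4 Qualitative implications

### 4.1 Dependence of the thresholds on other regions

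**Theorem 4.1.** Assume (A1)–(A4) and let $c_1$ be linear. Then $\partial_jx_i^*\ge0$ for all $j\ne i$. The inequality is strict everywhere if there is a directed path from $i$ to $j$ or from $j$ to $i$.

In particular, if the network has at least one edge, no feedback in which each $\zeta_i$ depends only on $x_i$ is optimal.

*Proof.* Differentiating $\psi_i=\theta_i$ along the graph of $x_i^*$ gives
$$\partial_jx_i^*=-\frac{x_i\phi_{ij}}{\partial_i\psi_i}.$$
The sign statements follow from Proposition 3.1(c), Lemma 3.2 and $\phi_{ij}=\phi_{ji}$.

If there is an edge, some $x_i^*$ is continuous and nonconstant. Then $\zeta_i^\star$ does not agree almost everywhere with any function of $x_i$ alone, and Theorem 3.3(3) applies. ∎

### 4.2 The regime without importation

Assumption (A2) cannot be omitted. Let $n=1$, $\varepsilon=0$, $\beta>\gamma+\sigma^2/2$ and $c_1'\ge\theta\beta$.

The policy with threshold $y\in(0,1)$ has a stationary density $\pi_y$, given by the normalized speed density. Near zero, $\pi_y$ is of order $x^{2(\beta-\gamma)/\sigma^2-2}$. Hence $\log x$ is integrable, and the drift of $\log I$ has stationary mean zero. Using this identity to eliminate the control, the average cost becomes

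$$
\int_0^1\Big[c_1(x)+\theta\big(\beta\bar x-\gamma-\tfrac12\sigma^2\bar x^2\big)\Big]\pi_y(x)\,dx .
$$

The bracket is strictly increasing in $x$. For $y'>y$, the ratio $\pi_{y'}/\pi_y$ is nondecreasing and nonconstant. The cost therefore increases strictly with $y$, and no threshold in $(0,1)$ is optimal.

For maximal intensity $\hat\zeta=1$, the slope assumption of [3] implies $c_1'>\theta\beta$. In that case, the optimal interior threshold described by the conditional theorem of [3] does not exist.

## 5 Analysis of the control equation

We split the dynamics into diffusion under full intervention and an optional release of the intervention. We show that both steps preserve one class of functions.

Let $\mathcal K$ consist of all $u\in C(\overline{\mathcal O})$ such that:

- **(K1)** $u-u^\circ$ is nondecreasing in each variable, where $u^\circ(x)=N\sum_i\theta_ix_i$.
- **(K2)** $u-\Lambda$ is convex in $z^-$.
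- **(K3)** $u$ is concave in $z^+$.

Let $\mathcal K_0\subset\mathcal K$ consist of those $u$ that are also submodular and concave in each $x_i$ separately. For smooth $u$, this means $u_{ij}\le0$ for all $i,j$. Both classes are convex and closed under uniform convergence. By (3), both contain $u^\circ$.

Bounded convex functions are locally Lipschitz. Hence (K2) and (K3) make $u$ locally semiconvex and semiconcave in $x$. It follows that $u\in C^{1,1}_{\rm loc}(\mathcal O)$, with local bounds depending on $u$ only through $\sup|u|$, and that $S^\pm u\ge0$ almost everywhere.

### 5.1 The release step

Let $\Phi_t(x)=x/(x+\bar xe^{-t})$ be the flow of $\dot x=x\bar x$. For vectors $t$ and $x$, apply it coordinatewise. Define

$$
R_\Delta u(x)=\min_{0\le t_i\le\beta_i\hat\zeta_i\Delta}\Big\{u(\Phi_t(x))+\sum_i\theta_i\log(x_i+\bar x_ie^{-t_i})\Big\}. \tag{5}
$$

This operator is nonexpansive on $C(\overline{\mathcal O})$. For increasing $u$, it satisfies $|R_\Delta u-u|\le\Delta\sum_i\kappa_i$. With $U=u-\Lambda$, on $\mathcal O$ we have

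$$
(R_\Delta u-\Lambda)(x)=\min\big\{U(y):x_i\le y_i\le\Phi_{\beta_i\hat\zeta_i\Delta}(x_i)\text{ for all }i\big\}. \tag{6}
$$

**Lemma 5.1.** The operator $R_\Delta$ preserves $\mathcal K$ and $\mathcal K_0$.

*Proof.* In the coordinate $z$, the vector field of $\Phi$ is $x\bar x/g$, and

$$
\frac{d^2}{dz^2}\,\frac{x\bar x}{g}=-gJ,\qquad J:=2-e+\bar xe'. \tag{7}
$$

For $e_-$ we have $J\ge0$, since $e_-\le2$ and $e_-'>0$. For $e_+$ we have $J=2+2Kx$. By the first and second variational equations, $\Phi_t$ is therefore increasing and concave in both coordinates, for $t\ge0$.

*Property (K2).* In the coordinates $z^-$, the pairs $(x,y)$ allowed in (6) form a convex set. Minimizing the convex function $U(y)$ over $y$ gives a convex function.

*Property (K3).* Fix $t$ in (5). The function $u\circ\Phi_t$ is concave in $z^+$, because $u$ is increasing and concave there. Each logarithm is increasing and concave in $x_i$, and $x_i$ is concave in $z_i^+$ because $e_+<0$. Thus (5) is a minimum of concave functions.

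*Property (K1).* Let $x,x'\in\mathcal O$ differ only in that $x_i<x_i'$, and let $t$ be a minimizer at $x'$. Since $U$ is strictly increasing in $y_i$ for $y_i>1/N$, either $t_i=0$ or $\Phi_{t_i}(x_i')\le1/N\le1/2$. The field $x\bar x$ increases on $[0,1/2]$, so in both cases
$$\Phi_{t_i}(x_i')-\Phi_{t_i}(x_i)\ge x_i'-x_i.$$
Using the same $t$ at $x$ gives $R_\Delta u(x')-R_\Delta u(x)\ge N\theta_i(x_i'-x_i)$.

*The class $\mathcal K_0$.* Separate concavity follows from (5), since $\Phi_t$ is concave in $x$. If $y,y'$ are feasible in (6) for $x,x'$, then $y\vee y'$ is feasible for $x\vee x'$ and $y\wedge y'$ is feasible for $x\wedge x'$. As $\Lambda$ is a sum of functions of one variable, submodularity is preserved. ∎

### 5.2 The diffusion step

Let $X$ be the diffusion with generator $L$, and let $P_t$ be its semigroup on $C(\overline{\mathcal O})$. Set
$$\mathcal P_tu=P_tu+\int_0^tP_r\ell\,dr.$$

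In the coordinates associated with $e$, the generator $\tilde L$ has coefficients
$$\tilde s_i=\frac{s_i}{g(x_i)},\qquad \tilde f_i=\frac{f_i-\frac12s_i^2e(x_i)/x_i}{g(x_i)}.$$
The derivative $V$ of the flow in a given direction solves $dV_i=(\nabla\tilde f_i\cdot V)\,dt+\tilde s_i'V_i\,dW^i$. Let $\mathfrak L$ be the joint generator of the diffusion and $V$. Differentiating twice gives

$$
\nabla^2(\tilde L\tilde u)[v,v]=\mathfrak L\big(\nabla^2\tilde u[v,v]\big)+\Gamma_eu[\delta],
$$

where $\delta_i=g(x_i)v_i$ and

$$
\Gamma_eu[\delta]:=\sum_i\Big(\tilde s_i\tilde s_i''\,\tilde u_{ii}v_i^2+\tilde u_i\,\nabla^2\tilde f_i[v,v]\Big). \tag{8}
$$

Consequently, a smooth solution of $\partial_tu=Lu+\ell$ satisfies

$$
(\partial_t-\mathfrak L)\big(S^\pm u[\delta,\delta]\big)=Q^\pm u[\delta], \tag{9}
$$

with the quadratic forms
$$Q^-u=\Gamma_{e_-}(u-\Lambda)+H_{e_-}(\ell+L\Lambda),\qquad Q^+u=-\Gamma_{e_+}u-H_{e_+}\ell .$$

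The key estimate is pointwise. It is proved in Appendix A.

**Lemma 5.2.** There are constants $c_0,C>0$ with the following property. Suppose that at some $x\in\mathcal O$, a $C^2$ function $u$ satisfies $u_i\ge N\theta_i$ for all $i$, and $S^\pm u\ge-d\,\mathrm{Id}$ for some $d\ge0$. Then, at $x$,
$$Q^+u[\delta]\ge-Cd|\delta|^2,\qquad Q^-u[\delta]\ge(c_0-Cd)|\delta|^2 .$$

**Lemma 5.3.** The operator $\mathcal P_t$ preserves $\mathcal K$. If $c_1$ is linear, it also preserves $\mathcal K_0$.

*Proof.* **Step 1: reduction to smooth data.** Let $Y$ have a smooth density with compact support in $\mathcal O$. For $u\in\mathcal K$ and $\rho\in(0,1)$, set
$$x^\rho=(1-\rho)x+\rho Y,\qquad u^\rho(x)=\mathbb E\,u(x^\rho)+M\rho\sum_ix_i.$$
Then $u^\rho$ is smooth on $\overline{\mathcal O}$ and converges uniformly to $u$ as $\rho\to0$. It satisfies (K1) if $M\ge N\max_i\theta_i$.

The functions $r_\pm=|e_\pm|/x\ge1$ have concave reciprocals, so $r_\pm(x_i)\ge(1-\rho)r_\pm(x_i^\rho)$. Since $1/\lambda$ is Lipschitz, (3) gives

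$$
\begin{aligned}
S^+u^\rho(x)&\ge(1-\rho)^2\,\mathbb E\,S^+u(x^\rho),\\
S^-u^\rho(x)&\ge(1-\rho)^2\,\mathbb E\,S^-u(x^\rho)+\rho\operatorname{diag}(M-N\theta_i-C),
\end{aligned}
$$

with $C$ independent of $M$ and $\rho$. Thus $u^\rho\in\mathcal K$ for a fixed large $M$. If $u\in\mathcal K_0$, then also $u^\rho\in\mathcal K_0$.

We may therefore start from smooth data $u^0$. Extending the coefficients smoothly to $\mathbb R^n$ and differentiating the stochastic flow shows that $u(t,\cdot)=\mathcal P_tu^0$ is smooth on $[0,T]\times\overline{\mathcal O}$. It solves $\partial_tu=Lu+\ell$.

**Step 2: a comparison principle.** Suppose finitely many smooth functions on $[0,T]\times\overline{\mathcal O}$ satisfy
$$\partial_ty_\alpha\le L_\alpha y_\alpha+\sum_{\alpha'}a_{\alpha\alpha'}y_{\alpha'},\qquad y_\alpha(0,\cdot)\le0.$$
Assume that the $a_{\alpha\alpha'}$ are bounded and nonnegative off the diagonal, and that each $L_\alpha$ generates a diffusion staying in $\overline{\mathcal O}$. Then all $y_\alpha\le0$.

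Indeed, multiplication by $e^{Ct}$ makes the diagonal coefficients nonnegative too. Itô's formula then shows that $\max_\alpha\sup_xy_\alpha^+(t,x)$ is bounded by a constant times its own integral over $[0,t]$. Grönwall's lemma finishes the argument.

Adding drift terms $s_is_i'\partial_i$ to $L$ keeps the cube invariant, since $s_i$ vanishes for $x_i\in\{0,1\}$.

**Step 3: property (K1).** We have
$$\partial_tu_i=(L+s_is_i'\partial_i)u_i+(\partial_if_i)u_i+\sum_km_{ki}u_k+\partial_ic_1-\kappa_i.$$
Here $\partial_if_i\ge-(2\gamma_i+\varepsilon_i+m_i)$, so (A4) gives $N\theta_i\partial_if_i+\partial_ic_1-\kappa_i\ge0$. Step 2, applied to $y_i=N\theta_i-u_i$, yields (K1).

**Step 4: properties (K2) and (K3).** Let $d(t)$ be the least $d\ge0$ for which both $S^\pm u(t,\cdot)\ge-d\,\mathrm{Id}$ on $\mathcal O$. By Step 3, the diagonal corrections in (3) are nonnegative. Hence $d$ is bounded on $[0,T]$, and $d(0)=0$.

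Let $\xi_r$ be the derivative of $X_r$ with respect to its initial point $x\in\mathcal O$, in direction $\delta$. The coefficients are smooth on the closed cube, so $\mathbb E\sup_{r\le T}|\xi_r|^2\le C|\delta|^2$. By (9),

$$
S^\pm u(t-r,X_r)[\xi_r,\xi_r]+\int_0^rQ^\pm u(t-r',X_{r'})[\xi_{r'}]\,dr',\qquad 0\le r\le t,
$$

is a local martingale. By Lemma 5.2, it is bounded below by an integrable random variable, so it is a supermartingale. Comparing its expectations at $r=0$ and $r=t$ gives
$$S^\pm u(t,x)[\delta,\delta]\ge-C|\delta|^2\int_0^td(r)\,dr.$$
Thus $d(t)\le C\int_0^td(r)\,dr$, and $d\equiv0$.

**Step 5: the class $\mathcal K_0$.** Direct differentiation gives

$$
\partial_i\partial_j(Lu)=L_{ij}u_{ij}+\sum_k(m_{ki}u_{kj}+m_{kj}u_{ik})-2b_iu_i\mathbf 1_{\{i=j\}}. \tag{10}
$$

Here $L_{ij}$ is $L+s_is_i'\partial_i+s_js_j'\partial_j$ plus multiplication by a bounded function. If $c_1$ is linear, then $\nabla^2\ell=0$. Since $u_i\ge0$, Step 2 applies to the family $(u_{ij})$. ∎

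### 5.3 The ergodic limit

*Proof of existence and of Proposition 3.1(a).* Take $1/\Delta\in\mathbb N$ and put $T_\Delta=\mathcal P_\Delta R_\Delta$. By Lemmas 5.1 and 5.3, the map
$$u\mapsto(1-\Delta^2)T_\Delta u+\Delta^2u^\circ$$
is a contraction of $\mathcal K$. Let $u^\Delta$ be its fixed point. If $c_1$ is linear, then $u^\Delta\in\mathcal K_0$.

Uniformly on $\overline{\mathcal O}$, we have
$$u^\Delta=(1-\Delta^2)P_\Delta u^\Delta+O(\Delta).$$
This gives $\sup|u^\Delta|\le C/\Delta$. Iterating it $2/\Delta$ times gives
$$u^\Delta=(1-\Delta^2)^{2/\Delta}P_2u^\Delta+O(1).$$

By Lemma 3.0, the laws of $X_2$ started at the corners $\mathbf 0$ and $\mathbf 1$ both charge every subset of $\mathcal O$ of positive measure. They are therefore not mutually singular, and their total variation distance is some $\varrho<1$. Since $u^\Delta$ is increasing,
$$\operatorname{osc}u^\Delta=u^\Delta(\mathbf 1)-u^\Delta(\mathbf 0)\le\varrho\operatorname{osc}u^\Delta+C.$$

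Hence $\phi^\Delta=u^\Delta-u^\Delta(\mathbf 0)$ and $\eta^\Delta=\Delta\, u^\Delta(\mathbf 0)$ are bounded uniformly in $\Delta$. With $v^\Delta=R_\Delta\phi^\Delta$, the fixed point equation becomes

$$
\frac{P_\Delta v^\Delta-v^\Delta}{\Delta}+\frac{v^\Delta-\phi^\Delta}{\Delta}+\frac1\Delta\int_0^\Delta P_r\ell\,dr=\eta^\Delta+O(\Delta). \tag{11}
$$

The functions $\phi^\Delta\in\mathcal K$ are bounded in $C^{1,1}_{\rm loc}(\mathcal O)$. Along a subsequence $\Delta\to0$, we therefore have $\eta^\Delta\to\eta$ and $\phi^\Delta\to\phi$ in $C^1_{\rm loc}(\mathcal O)$. The limit $\phi$ is bounded and satisfies (K1)–(K3) on $\mathcal O$.

By Taylor expansion in (5), the second term of (11) converges locally uniformly to the nonlinear term of (2). The third term converges to $\ell$. For a test function $\vartheta\in C_c^\infty(\mathcal O)$, the first term gives
$$\int\vartheta\,\frac{P_\Delta v^\Delta-v^\Delta}{\Delta}\,dx=\frac1\Delta\int_0^\Delta\!\!\int(L^*\vartheta)\,P_rv^\Delta\,dx\,dr\longrightarrow\int(L^*\vartheta)\,\phi\,dx .$$
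The identity holds for smooth data and extends by uniform approximation. The convergence holds because the $v^\Delta$ are uniformly bounded and converge locally uniformly to $\phi$.

Thus (2) holds in distributions, and $L\phi$ is locally Lipschitz. Interior elliptic regularity [6, Theorem 9.19] gives $\phi\in W^{3,p}_{\rm loc}(\mathcal O)$ for every finite $p$. In particular $\phi\in C^2(\mathcal O)$, and (a) holds everywhere. For linear $c_1$, we also obtain $\phi_{ij}\le0$. ∎

### 5.4 Strict inequalities

We use the following consequence of the weak Harnack inequality [6, Theorem 8.18]. Let
$$\mathcal Lw=\operatorname{div}(A\nabla w+a'w)+a''\cdot\nabla w+aw$$
have locally bounded coefficients, with $A$ locally uniformly positive definite. If a continuous $w\in W^{1,2}_{\rm loc}$ satisfies $w\ge0$ and $\mathcal Lw\le0$ weakly on a connected open set, then either $w>0$ or $w\equiv0$ there. Below, $\mathcal L$ denotes various operators of this type.

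Let $\mu$ be a symmetric mollification of $\min\{0,\cdot\}$. Then $\mu''\le0$ and $0\le\mu'\le1$. As the mollification is removed, $\mu'$ converges to $\chi=\mathbf 1_{(-\infty,0)}+\frac12\mathbf 1_{\{0\}}$. For $F\in C^1\cap W^{2,p}_{\rm loc}$,

$$
\partial_i\partial_j\,\mu(F)=\mu'(F)F_{ij}+\mu''(F)F_iF_j. \tag{12}
$$

*Proof of Proposition 3.1(b).* In this proof, all derivatives are taken in the coordinates $z^-$. The convex function $U=\phi-\Lambda$ solves

$$
\tilde LU+(\ell+L\Lambda)+\sum_ka_k(z_k)\min\{0,U_k\}=\eta, \tag{13}
$$

where $a_k=\beta_k\hat\zeta_kx_k\bar x_k/g(x_k)$ is positive, and concave by (7).

Fix $i$, put $w=U_{ii}\ge0$, and work in a relatively compact ball. Convexity gives $U_{ik}^2\le U_{kk}w$. By (12),
$$\partial_i^2\mu(U_k)\ge\mu'(U_k)\,\partial_kw+\mu''(U_k)U_{kk}\,w=\partial_k\big(\mu'(U_k)w\big).$$
Passing to the limit and using $a_i''\min\{0,U_i\}\ge0$, we obtain in distributions
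$$\partial_i^2\big(a_k\min\{0,U_k\}\big)\ge a_k\,\partial_k\big(\chi(U_k)w\big)-Cw.$$

Now apply $\partial_i^2$ to (13). This yields
$$\mathcal Lw+2\sum_k(\partial_i\tilde f_k)U_{ik}+q\le0,$$
where $q$ is $Q^-\phi$ evaluated at $g(x_i)$ times the $i$th unit vector. By Lemma 5.2 with $d=0$, $q$ is bounded below by a positive constant on the ball.

Since $|U_{ik}|\le C\sqrt w$, the middle term is at least $-q/2-Cw$. After changing $\mathcal L$, we get $\mathcal Lw\le-q/2$. This excludes $w\equiv0$, so $w>0$. ∎

*Proof of Proposition 3.1(c).* We return to the coordinates $x$, where we already know that all $\phi_{ij}\le0$. Put $F^k=\bar x_k(x_k\phi_k-\theta_k)$, so that the nonlinear term of (2) is $\sum_k\beta_k\hat\zeta_k\min\{0,F^k\}$.

If $k=i\ne j$, then
$$\partial_i\partial_j\min\{0,F^i\}=\partial_i\big(\chi(F^i)\,x_i\bar x_i\,\phi_{ij}\big).$$
The case $k=j\ne i$ is symmetric.

In all other cases $F^k_iF^k_j\ge0$, because either $i=j$ or both factors are nonpositive. Then (12) gives $\partial_i\partial_j\min\{0,F^k\}\le\chi(F^k)F^k_{ij}$, where
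$$F^k_{ij}=x_k\bar x_k\,\partial_k\phi_{ij}+\mathbf 1_{\{i=j=k\}}\big(2(1-2x_i)\phi_{ii}-2\phi_i\big).$$

Differentiating (2) and using (10), we conclude that

$$
\mathcal L(-\phi_{ij})\le\sum_k(m_{ki}\phi_{kj}+m_{kj}\phi_{ik})-2\big(b_i+\beta_i\hat\zeta_i\chi(F^i)\big)\phi_i\,\mathbf 1_{\{i=j\}}.
$$

Every term on the right is nonpositive. So either $\phi_{ij}<0$ throughout $\mathcal O$, or $\phi_{ij}\equiv0$ and every term on the right vanishes almost everywhere.

The second alternative is impossible for $i=j$. Indeed, $\phi_i>0$, and $F^i<0$ on a nonempty open set because $\phi$ is bounded.

If $\phi_{ij}\equiv0$, then $\phi_{kj}\equiv0$ for each edge $i\to k$. Following a path from $i$ to $j$ would give $\phi_{jj}\equiv0$, a contradiction. ∎

## Appendix A Auxiliary calculations

This appendix proves Lemma 5.2. We treat importation as movement from a fixed region $0$, with $m_{i0}=\varepsilon_i$, $x_0=1$ and $\delta_0=0$. Put $p_j=\delta_j/x_j$ and $h=x/e$. Subscripts on the one-variable functions $e,h,\lambda$ denote evaluation, so $e_j=e(x_j)$. We omit the index $i$ in expressions that involve only region $i$.

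### A.1 Explicit form of the remainder

Let $J$ be as in (7), and put
$$E=xe-2x\bar xe'+\bar x^2\big(e'+\tfrac12xe''\big).$$

For a function $F$ of one variable, $\frac{d^2}{dz^2}(F/g)=g\,\mathcal DF$, where $\mathcal DF=(F'-eF/x)'$. One computes
$$\mathcal D(x)=-e',\qquad\mathcal D(x\bar x)=-J,\qquad\tfrac12\mathcal D(x\bar x^2e)=E-\bar xeJ.$$

The first term of (8) equals $-\sigma^2x\bar xJ\,(u_{ii}+eu_i/x)\,\delta_i^2$. Adding the drift terms gives

$$
\Gamma_eu[\delta]=\sum_iB_i\delta_i^2+\sum_i\sum_{j\ge0}m_{ij}u_iA_{ij},\qquad B_i=(\gamma e'-bJ-\sigma^2E)u_i-\sigma^2x\bar xJu_{ii}. \tag{14}
$$

Here $A_{ij}=g(x_i)\,H_e\big((x_j-x_i)/g(x_i)\big)[\delta,\delta]$. Explicitly,

$$
\begin{aligned}
A_{ij}&=e_jx_jp_j^2-2e_ix_jp_ip_j+\big(e_ix_j-(x_j-x_i)x_ie_i'\big)p_i^2\\
&=h_j(e_jp_j-e_ip_i)^2+\big(h_i+(x_j-x_i)h_i'-h_j\big)e_i^2p_i^2 .
\end{aligned}\tag{15}
$$

For $e_-$, the function $h$ is positive and concave, so $A_{ij}\ge0$. For $e_+$, it is negative and convex, so $A_{ij}\le0$.

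### A.2 The estimate for $Q^+$

Take $e=e_+$. Then
$$e'=-K,\qquad J=2+2Kx,\qquad E=-K(x+x^2-2x\bar x+\bar x^2).$$

The diagonal entries of $S^-u$ are at most $u_{ii}+2u_i/x$, because $1\le e_-\le2$. Hence $S^-u\ge-d\,\mathrm{Id}$ implies $xu_{ii}\ge-2u_i-d$. Therefore

$$
B_i\le\big[-\gamma K+\sigma^2(2\bar xJ-E)\big]u_i+Cd=\big[-\gamma K+\sigma^2\big(K(1+x)+4\bar x\big)\big]u_i+Cd\le Cd .
$$

The last step uses $K(1+x)+4\bar x\le3K$ and $\sigma^2\le\gamma/4$.

Moreover $A_{ij}\le0$, and $H_{e_+}\ell\le0$ by (A4). This proves $Q^+u[\delta]\ge-Cd|\delta|^2$.

### A.3 The estimate for $Q^-$

Take $e=e_-$ and write $\tau=e-1=Nx/\lambda$. Then
$$e'=N/\lambda^2,\qquad e'+\tfrac12xe''=N/\lambda^3,\qquad 1-\tau=\bar x/\lambda\le\bar x.$$

Since $\kappa_i+\theta_ib_i=\theta_i\beta_i$,
$$\ell+L\Lambda=c_1+\sum_i\theta_i\Big[\beta_i\bar x_i-\gamma_i-\tfrac12\sigma_i^2\bar x_i^2+\sum_{j\ge0}m_{ij}\Big(\frac{x_j}{x_i}-1\Big)\Big].$$

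Applying (14) to $u-\Lambda$ and collecting terms gives

$$
Q^-u[\delta]=\nabla^2c_1[\delta,\delta]+\sum_i\Big(B_i+\frac{Y_i}{x_i}\Big)\delta_i^2+\sum_i\sum_{j\ge0}m_{ij}\big(u_iA_{ij}+N\theta_iT_{ij}\big). \tag{16}
$$

Here $B_i$ is formed from $u$ as in (14), and

$$
\begin{aligned}
Y_i&=e\,(\partial_ic_1-\theta\beta)-\theta\big[\gamma e'-bJ+\sigma^2(\bar xJ-E+x-\bar xe)\big],\\
NT_{ij}&=H_e(x_j/x_i)[\delta,\delta]-A_{ij}/x_i .
\end{aligned}
$$

The first term of (16) is nonnegative by (A4). We bound the others in turn.

**The term $B_i$.** From $S^+u\ge-d\,\mathrm{Id}$ we get $x\bar xu_{ii}\le Ku_i+d$. Since $J\ge0$,
$$B_i\ge\big[\gamma e'-(b+K\sigma^2)J-\sigma^2E\big]u_i-Cd.$$

Direct calculation gives

$$
\frac J{e'}=1-x^2+\frac{\bar x^2}N\le(1-x^2)\Big(1+\frac1N\Big),
$$
$$
\frac E{e'}=\big(2Nx^3+3x^2\bar x-2x\bar x\big)+\bar x^2\Big(\frac xN+\frac1\lambda\Big)\le2Nx^2+(1-x^2).
$$

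By (A3),
$$\frac{(b+K\sigma^2)J+\sigma^2E}{e'}\le(1-x^2)\Big(1+\frac1N\Big)\big(b+(K+1)\sigma^2\big)+2N\sigma^2x^2\le\gamma.$$
Hence $B_i\ge-Cd$.

**The term $Y_i$.** We have
$$\bar xJ-E+x-\bar xe=-\tau(x+2\bar x)+2\tau(1-\tau)+(N-1)\tau(1-\tau)^2\le N.$$
Also $e\ge1$, $e'\le N$, $J\ge0$ and $\partial_ic_1\ge\theta\beta$. Therefore
$$Y_i\ge\partial_ic_1-\theta\beta-N\theta(\gamma+\sigma^2).$$

**The movement terms.** We have
$$x_i\,H_e(x_j/x_i)[\delta,\delta]=x_j\big[e_jp_j^2-2p_ip_j+(2-e_i)p_i^2\big].$$
With $\omega=p_i/\lambda_i$, the first line of (15) then gives
$$T_{ij}=2x_j\omega(p_j-p_i)+(x_j-x_i)\omega^2.$$

Put $y=e_jp_j-e_ip_i$. Using $e_j-e_i=N(x_j-x_i)/(\lambda_i\lambda_j)$ and the second line of (15), we find

$$
e_jA_{ij}=x_jy^2+\frac{N(x_j-x_i)^2}{\lambda_j}\,\omega^2,\qquad e_jT_{ij}=2x_j\omega y+(x_j-x_i)(2-e_j)\,\omega^2 .
$$

Adding these and completing the square yields

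$$
e_j(A_{ij}+T_{ij})=x_j(y+\omega)^2+\Big(\frac{Nx_i^2}{\lambda_j}-x_ie_j\Big)\omega^2 .
$$

Since $A_{ij}\ge0$, $u_i\ge N\theta_i$ and $\lambda_i\ge1$, it follows that
$$u_iA_{ij}+N\theta_iT_{ij}\ge-N\theta_ix_i\omega^2\ge-N\theta_i\,\delta_i^2/x_i.$$

**Conclusion.** Inserting the three bounds into (16) gives

$$
Q^-u[\delta]\ge\sum_i\frac{\delta_i^2}{x_i}\Big[\partial_ic_1-\theta_i\big(\beta_i+N(\gamma_i+\sigma_i^2+\varepsilon_i+m_i)\big)\Big]-Cd|\delta|^2 .
$$

By (A4), Lemma 5.2 follows with $c_0=\min_iN\theta_i(\gamma_i-\sigma_i^2)>0$. ∎

## Appendix B Well-posedness and irreducibility

*Proof of Lemma 3.0.* Extend the coefficients of (1) to $\mathbb R^n$ by projection onto $\overline{\mathcal O}$. The extended equation is Lipschitz and has a unique solution. When $I^i\le0$ or $I^i\ge1$, its noise vanishes and its drift does not point away from $[0,1]$. The solution therefore stays in $\overline{\mathcal O}$.

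We can write

$$
\begin{aligned}
dI^i&=I^i\,dM^i+\Big(\varepsilon_i+\sum_jm_{ij}I^j\Big)dt,\\
d(1-I^i)&=(1-I^i)\,d\hat M^i+\Big(\gamma_i+\sum_jm_{ij}(1-I^j)\Big)dt .
\end{aligned}
$$

The Itô processes $M^i$ and $\hat M^i$ have coefficients bounded uniformly in the control and the initial state. Variation of constants, with induction along the paths in (A2), gives $0<I^i_t<1$ for all $t>0$.

By Doob's inequality, with probability at least $1/2$ the stochastic exponentials of all $M^i$ and $\hat M^i$ stay in a fixed interval $[1/C,C]$ during $[0,1]$. On this event, the same induction places $I_1$ in a fixed compact set $\mathcal C\subset\mathcal O$.

In the variables $\log(I^i/(1-I^i))$, the noise is $\sigma_i\,dW^i$ and the drift is locally bounded, uniformly in the control. Choose a bounded open box in these variables that contains $\mathcal C$ and meets $B$ in positive measure. Started in $\mathcal C$, the driftless process stays in the box for one unit of time and ends in $B$ with probability bounded below.

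The Girsanov density that removes the drift up to the exit from the box has a uniformly bounded second moment. The Cauchy–Schwarz inequality thus gives $\mathbb P_x(I_2\in B)\ge c_B>0$. The same argument applies on $[t-2,t]$ for any $t\ge2$.

Finally, equations with bounded measurable drift and nondegenerate additive noise have unique strong solutions [20]. A feedback therefore gives a unique strong solution up to its exit time from $\mathcal O$. Until that time it solves (1) for an admissible control, so by the first part of the proof the exit time is infinite. ∎
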